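\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the limit theorem for maximum likelihood estimators
in the non-ergodic fractional Vasicek model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve $dX_t=(\alpha-\beta X_t)\,dt+\gamma\,dB^H_t$, $X_0=x_0$, where
$B^H$ is a fractional Brownian motion and $\beta<0$. For $H\in(1/2,1)$ and any
$x_0$, Lohvinenko and Ralchenko (2019) found the joint limit law of the maximum
likelihood estimators of $\alpha$ and $\beta$. We prove their theorem, with all
its constants, from one mean-square limit and the independence of Brownian
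increments over three disjoint intervals. Neither moment generating functions
nor Bessel functions are needed, and the same argument covers every
$H\in(0,1)$.
\end{abstract}

\section{Introduction}

The fractional Vasicek model is the linear equation
\begin{equation}\label{eq:model}
dX_t=(\alpha-\beta X_t)\,dt+\gamma\,dB^H_t,\qquad X_0=x_0\in\mathbb R,
\end{equation}
in which the noise $B^H$ is a fractional Brownian motion with Hurst index $H$.
We are interested in the maximum likelihood estimators (MLEs) of $\alpha$ and
$\beta$ when $\beta<0$, so that $X$ grows exponentially.

For $\alpha=0$, likelihood inference goes back to Kleptsyna and Le Breton
\cite{KB}, and Tanaka \cite{Tanaka} obtained the non-ergodic limit law for
$x_0=0$. With both parameters unknown, the ergodic case $\beta>0$ was treated
in \cite{LR17,LR18} for $H>1/2$, and by martingale methods in \cite{CT} for
$H<1/2$. Tanaka, Xiao and Yu \cite{TXY} considered all signs of $\beta$ and the
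whole range of $H$. The limit law for $\beta<0$ in their 2019 working paper
assumed $x_0=\alpha/\beta$. Lohvinenko and Ralchenko \cite[Theorem~1]{LR19}
removed this assumption for $H>1/2$ and showed that the two MLEs are
asymptotically independent.

Their proof, the only one known to us, starts from the exact joint moment
generating function of the four statistics that make up the MLEs. This formula
involves products of modified Bessel functions, and its derivation rests on
\cite{KB,LR18}. It is expanded term by term, with arguments and parameters that
depend on the observation time, and the limit is then identified through the
moment generating function of a product of normal variables.

Our aim is to prove the same theorem without computing the finite-time law of
these statistics. There are two steps. First, $X$ is a random multiple of
$e^{-\beta t}$ plus a process bounded in $L^2$. It follows that the integrand
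of the likelihood, once normalized, has a mean-square limit $\zeta$. Second,
the three normal variables in the limit law come from three disjoint parts of
the observation interval $[0,T]$: the variable $\zeta$ from $[0,\sqrt T]$, the
noise in the estimator of $\alpha$ from $(\sqrt T,T-\sqrt T]$, and the noise in
the estimator of $\beta$ from $(T-\sqrt T,T]$. This gives their independence
without any central limit theorem. Apart from textbook calculus and
probability, the only outside result used is the fundamental martingale of
\cite{NVV}, which is already needed to define the estimators.

The idea that the early noise fixes the amplitude of an explosive process,
while the late noise drives the estimation error, is classical. See
\cite{Anderson} for autoregressions, \cite{Feigin} and
\cite[Prop.~3.46]{Kutoyants} for $H=1/2$, and \cite{BEO,EEO,EE} for least
squares estimators under fractional and other Gaussian noises. Here we carry it
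through the fractional derivative that appears in the likelihood. For this we
use Marchaud's form of the derivative \cite[Sec.~13.1]{SKM}, which has served
for moment bounds in other estimation problems, see, e.g., \cite{MRY,TV}.

Section~\ref{sec:prelim} defines the estimators. The two steps above are
Lemmas~\ref{l:Z} and~\ref{l:vector} in Section~\ref{sec:aux}, and the theorem
is deduced from them in Section~\ref{sec:main}. The appendix proves the version
of Marchaud's formula that we use.

\section{Preliminaries}\label{sec:prelim}

Fix $H\in(0,1)$, $\gamma>0$, $\alpha,x_0\in\mathbb R$ and $\beta<0$, and put
\[
a=H-\tfrac12\in\bigl(-\tfrac12,\tfrac12\bigr),\qquad b=-\beta>0.
\]
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $C$ for constants that
depend only on the parameters. The process $B^H$ is centered Gaussian with
covariance $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. Thus
$\|B^H_t-B^H_s\|=|t-s|^H$, and its paths may be taken H\"older continuous of
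every order less than $H$ on bounded intervals. The solution of
\eqref{eq:model},
\begin{equation}\label{eq:solution}
X_t=\frac\alpha\beta+\Bigl(x_0-\frac\alpha\beta\Bigr)e^{bt}+\gamma B^H_t
+\gamma b\int_0^t e^{b(t-s)}B^H_s\,ds,
\end{equation}
has the same regularity. We keep the constants of \cite{LR19}, written in terms
of $a$:
\begin{gather*}
\kappa_H=2H\,\Gamma(1-a)\Gamma(1+a),\qquad
\lambda_H=\frac{2H\,\Gamma(2-2a)\Gamma(1+a)}{\Gamma(1-a)},\\
\lambda_H^*=\frac{\lambda_H}{1-2a},\qquad
\rho_H=\frac{\sqrt\pi\,\Gamma(1-a)}{\gamma\kappa_H}.
\end{gather*}
For $0<s<t$ let
\[
k_H(t,s)=\kappa_H^{-1}s^{-a}(t-s)^{-a},\qquad
w_t=\int_0^t k_H(t,s)\,ds=\frac{t^{2-2H}}{\lambda_H},\qquad
\dot w_t=\frac{dw_t}{dt}=\frac{t^{-2a}}{\lambda_H^*}.
\]

By Norros, Valkeila and Virtamo \cite{NVV}, the fundamental martingale
$M_t=\int_0^t k_H(t,s)\,dB^H_s$ is a continuous centered Gaussian process with
independent increments and variance $w_t$, and it generates the same completed
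filtration $(\mathfrak F_t)$ as $B^H$. Hence
\[
dM_t=\sqrt{\dot w_t}\,dW_t
\]
for an $(\mathfrak F_t)$-Brownian motion $W$.

Define
\[
\D f(t)=\frac{d}{dt}\int_0^t k_H(t,s)f(s)\,ds,\qquad
P_H(t)=\frac{\D X(t)}{\gamma\dot w_t},\qquad
S_t=\frac1\gamma\int_0^t k_H(t,s)\,dX_s.
\]
By Lemma~\ref{l:marchaud} in the appendix, $P_H$ is well defined and adapted,
and its paths are continuous on $(0,\infty)$ and bounded near $0$. Inserting
\eqref{eq:model} into the definition of $S$ gives
\begin{equation}\label{eq:S}
dS_t=\Bigl(\frac\alpha\gamma-\beta P_H(t)\Bigr)dw_t+dM_t.
\end{equation}
When $\gamma$ and $H$ are known and $X$ is observed on $[0,T]$, the MLEs are
\cite{LR17}
\begin{equation}\label{eq:mle}
\widehat\alpha_T=\gamma\,\frac{S_TK_T-I_TJ_T}{w_TK_T-J_T^2},\qquad
\widehat\beta_T=\frac{S_TJ_T-w_TI_T}{w_TK_T-J_T^2},
\end{equation}
where
\[
I_T=\int_0^T P_H(t)\,dS_t,\qquad J_T=\int_0^T P_H(t)\,dw_t,\qquad
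K_T=\int_0^T P_H(t)^2\,dw_t.
\]
The papers \cite{LR17,LR19} assume $H>1/2$. For $H\le1/2$ we take
\eqref{eq:mle} as the definition of the estimators.

\section{Auxiliary results}\label{sec:aux}

The first lemma describes the growth of $P_H$.

\begin{lemma}\label{l:Z}
Let $Z_t=(2b)^{-1/2}e^{-bt}P_H(t)\sqrt{\dot w_t}$. As $t\to\infty$, $Z_t$
converges in $L^2(\Omega)$ to a random variable
\begin{equation}\label{eq:zeta}
\zeta\overset{d}{=}\mathcal N\biggl(
\frac{(x_0-\frac\alpha\beta)\rho_H\sqrt{\lambda_H^*}\,(-\beta)^{H-1}}
{\sqrt{2\pi}},\ \frac{1}{4\beta^2\sin\pi H}\biggr).
\end{equation}
Moreover, $\int_0^T\|Z_t\|^2\,dt=O(T)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Writing $\int_0^t=\int_0^\infty-\int_t^\infty$ in \eqref{eq:solution}, we get
$X_t=Ue^{bt}+Y_t$, where
\[
U=x_0-\frac\alpha\beta+\gamma\int_0^\infty be^{-bu}B^H_u\,du,\qquad
Y_t=\frac\alpha\beta-\gamma\int_0^\infty be^{-bu}
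\bigl(B^H_{t+u}-B^H_t\bigr)du.
\]
Therefore, with $g=\D(e^{b\,\cdot})$,
\begin{equation}\label{eq:split}
Z_t=\frac{\sqrt{\lambda_H^*}}{\gamma\sqrt{2b}}\;t^ae^{-bt}
\bigl(Ug(t)+\D Y(t)\bigr).
\end{equation}

Minkowski's inequality gives $\|Y_t\|\le C$ and
$\|Y_t-Y_s\|\le2\gamma|t-s|^H$. Apply \eqref{eq:marchaud} to the paths of $Y$,
which are as regular as those of $X$. Since $H-a-1=-1/2$, we obtain
\begin{equation}\label{eq:DY}
t^a\|\D Y(t)\|\le Ct^{-a}+Ct^a\int_0^t s^{-a}(t-s)^{-1/2}\,ds
\le C\bigl(t^{-a}+\sqrt t\,\bigr),\qquad t>0.
\end{equation}

Next, differentiating
$\int_0^t k_H(t,s)e^{bs}\,ds=t^{1-2a}\int_0^1k_H(1,u)e^{btu}\,du$ gives
\begin{equation}\label{eq:g}
t^ae^{-bt}g(t)=t^{-a}\int_0^1k_H(1,u)\,(1-2a+btu)\,e^{-bt(1-u)}\,du.
\end{equation}
As $t\to\infty$, the range $u\le1/2$ contributes $O(t^{1-a}e^{-bt/2})$. With
$u=1-v/t$, the range $u>1/2$ contributes
\[
\frac1{\kappa_H}\int_0^{t/2}\Bigl(1-\frac vt\Bigr)^{-a}
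\Bigl(\frac{1-2a}{t}+b\Bigl(1-\frac vt\Bigr)\Bigr)v^{-a}e^{-bv}\,dv
\longrightarrow\frac{\Gamma(1-a)\,b^a}{\kappa_H},
\]
because the integrand is at most $Cv^{-a}e^{-bv}$ for $t\ge1$. Together with
\eqref{eq:split} and \eqref{eq:DY}, this shows that, in $L^2(\Omega)$,
\[
Z_t\to\zeta:=\frac{\sqrt{\lambda_H^*}\,\Gamma(1-a)\,b^{H-1}}
{\sqrt2\,\gamma\kappa_H}\,U
=\frac{\rho_H\sqrt{\lambda_H^*}\,b^{H-1}}{\sqrt{2\pi}}\,U.
\]
By \eqref{eq:split}--\eqref{eq:g}, $\|Z_t\|^2=O(t^{-2a})$ on bounded intervals.
So $\|Z_t\|^2$ is locally integrable on $[0,\infty)$ and has a finite limit,
which gives the bound $O(T)$.

It remains to find the law of $\zeta$. The variable $U$ is normal with mean
$x_0-\alpha/\beta$. Let $\sigma,\sigma'$ be independent exponential variables
of rate $b$. Then $|\sigma-\sigma'|$ is also exponential of rate $b$, so
\[
\Var U=\frac{\gamma^2}2\,
\E\bigl(\sigma^{2H}+\sigma'^{\,2H}-|\sigma-\sigma'|^{2H}\bigr)
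=\frac{\gamma^2}2\,\E\sigma^{2H}=\frac{\gamma^2H\,\Gamma(1+2a)}{b^{2H}}.
\]
By the reflection formula $\Gamma(1-x)\Gamma(1+x)=\pi x/\sin\pi x$,
\[
\Var\zeta=\frac{\lambda_H^*\,\Gamma(1-a)^2H\,\Gamma(1+2a)}{2\kappa_H^2b^2}
=\frac{\Gamma(1-2a)\Gamma(1+2a)}{4b^2\,\Gamma(1-a)\Gamma(1+a)}
=\frac1{4b^2\cos\pi a}=\frac1{4\beta^2\sin\pi H}.\qedhere
\]
\end{proof}

Put $N_T=\int_0^TP_H(t)\,dM_t$. The estimation errors will be expressed through
\[
\bar M_T=\frac{M_T}{\sqrt{w_T}},\qquad \bar N_T=e^{-bT}N_T,\qquad
\bar J_T=\frac{e^{-bT}J_T}{\sqrt{w_T}},\qquad \bar K_T=e^{-2bT}K_T.
\]

\begin{lemma}\label{l:vector}
As $T\to\infty$,
\[
(\bar M_T,\bar N_T,\bar J_T,\bar K_T)\xrightarrow{d}
(\xi,\ \eta\zeta,\ 0,\ \zeta^2),
\]
where $\xi,\eta,\zeta$ are independent, $\xi$ and $\eta$ are standard normal,
and $\zeta$ has the law \eqref{eq:zeta}.
\end{lemma}

\begin{proof}
For $0<t\le T$ set
\[
h(t)=\sqrt{\dot w_t/w_T},\qquad \varphi(t)=\sqrt{2b}\,e^{-b(T-t)},\qquad
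p(t)=Z_t\,\varphi(t),
\]
omitting the dependence on $T$. Then
\begin{equation}\label{eq:four}
(\bar M_T,\bar N_T,\bar J_T,\bar K_T)=
\biggl(\int_0^Th\,dW,\ \int_0^Tp\,dW,\ \int_0^Thp\,dt,\ \int_0^Tp^2\,dt\biggr).
\end{equation}
Let $T>4$ and $\tau=\sqrt T$, so that $\tau<T-\tau$. We compare $h$ and $p$
with the adapted integrands
\[
\tilde h=h\,\mathbf 1_{(\tau,T-\tau]},\qquad
\tilde p=Z_\tau\,\varphi\,\mathbf 1_{(T-\tau,T]}.
\]
Since $\tau/T\to0$,
\[
\int_0^T(h-\tilde h)^2\,dt=1-\frac{w_{T-\tau}-w_\tau}{w_T}\to0.
\]
Splitting the next integral at $T-\tau$, and using $\int_0^T\varphi^2\,dt\le1$
and Lemma~\ref{l:Z}, we get
\[
\E\int_0^T(p-\tilde p)^2\,dt\le2be^{-2b\tau}\int_0^T\|Z_t\|^2\,dt
+\sup_{t\ge\tau}\|Z_t-Z_\tau\|^2\to0.
\]
The norms of $\tilde h$ and $\tilde p$ in $L^2(\Omega\times[0,T])$ stay
bounded, being at most $1$ and $\|Z_\tau\|$. By the It\^o isometry and the
Cauchy--Schwarz inequality, replacing $h,p$ by $\tilde h,\tilde p$ therefore
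changes each entry of \eqref{eq:four} by a term that tends to $0$ in
$L^1(\Omega)$. As $\tilde h\tilde p=0$, the new vector is
\[
\bigl(\xi_T,\ \eta_TZ_\tau,\ 0,\ (1-e^{-2b\tau})Z_\tau^2\bigr),
\qquad\text{where}\quad
\xi_T=\int_\tau^{T-\tau}h\,dW,\quad \eta_T=\int_{T-\tau}^T\varphi\,dW.
\]
Now $Z_\tau$ is $\mathfrak F_\tau$-measurable, while $\xi_T$ and $\eta_T$ are
integrals of deterministic functions over disjoint intervals after time $\tau$.
Hence the three variables are independent for each $T$. The last two are
centered normal, with variances $(w_{T-\tau}-w_\tau)/w_T\to1$ and
$1-e^{-2b\tau}\to1$. Thus
$(\xi_T,\eta_T,Z_\tau)\xrightarrow{d}(\xi,\eta,\zeta)$, and the lemma follows.
\end{proof}

\section{Main results}\label{sec:main}

For $H\in(1/2,1)$, the next statement is Theorem~1 of \cite{LR19}.

\begin{thm}\label{th:main}
Let $\beta<0$, $\alpha,x_0\in\mathbb R$, $\gamma>0$ and $H\in(0,1)$. Then
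\[
\begin{pmatrix}
T^{1-H}(\widehat\alpha_T-\alpha)\\[2pt]
e^{-\beta T}(\widehat\beta_T-\beta)
\end{pmatrix}
\xrightarrow{d}
\begin{pmatrix}\nu\\[2pt] \eta/\zeta\end{pmatrix},\qquad T\to\infty,
\]
where $\nu,\eta,\zeta$ are independent,
$\nu\overset{d}{=}\mathcal N(0,\lambda_H\gamma^2)$,
$\eta\overset{d}{=}\mathcal N(0,1)$, and $\zeta$ has the law \eqref{eq:zeta}.
The two estimators are therefore asymptotically independent.
\end{thm}

\begin{proof}
By \eqref{eq:S},
\[
S_T=\frac\alpha\gamma w_T-\beta J_T+M_T,\qquad
I_T=\frac\alpha\gamma J_T-\beta K_T+N_T.
\]
Substitution into \eqref{eq:mle} gives
\[
\widehat\alpha_T-\alpha=\gamma\,\frac{M_TK_T-N_TJ_T}{w_TK_T-J_T^2},\qquad
\widehat\beta_T-\beta=\frac{M_TJ_T-w_TN_T}{w_TK_T-J_T^2}.
\]
Since $T^{1-H}=\sqrt{\lambda_Hw_T}$, this reads
\[
T^{1-H}(\widehat\alpha_T-\alpha)=\gamma\sqrt{\lambda_H}\,
\frac{\bar M_T\bar K_T-\bar N_T\bar J_T}{\bar K_T-\bar J_T^2},\qquad
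e^{-\beta T}(\widehat\beta_T-\beta)=
\frac{\bar M_T\bar J_T-\bar N_T}{\bar K_T-\bar J_T^2}.
\]
By Lemma~\ref{l:vector}, the denominator converges in law to $\zeta^2$, which
is a.s.\ positive. In particular, the estimators are defined with probability
tending to one. By the same lemma and the continuous mapping theorem, the pair
converges in law to $(\gamma\sqrt{\lambda_H}\,\xi,\,-\eta/\zeta)$. Finally, put
$\nu=\gamma\sqrt{\lambda_H}\,\xi$ and note that $(\xi,-\eta,\zeta)$ has the
same law as $(\xi,\eta,\zeta)$.
\end{proof}

\begin{remark}
In the decomposition $X_t=Ue^{bt}+Y_t$, the initial value only shifts the mean
of $U$. This is why the case $x_0\ne\alpha/\beta$ needs no extra work.
\end{remark}

\begin{remark}
If $\alpha$ is known, the MLE of $\beta$ is
$\widetilde\beta_T=(\frac\alpha\gamma J_T-I_T)/K_T$. Then
$e^{-\beta T}(\widetilde\beta_T-\beta)=-\bar N_T/\bar K_T$, so
Lemma~\ref{l:vector} also yields the limit law $\eta/\zeta$ of
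\cite[Theorem~3]{LR19}.
\end{remark}

\appendix
\section{Marchaud's formula for the kernel $k_H$}

The following identity is a weighted form of a classical one
\cite[Sec.~13.1]{SKM}. We prove it by the usual truncation of the singularity.

\begin{lemma}\label{l:marchaud}
Let $f\colon[0,\infty)\to\mathbb R$ be H\"older continuous of order
$\delta>\max(a,0)$ on bounded intervals. Then $\D f$ exists and is continuous
on $(0,\infty)$, and
\begin{equation}\label{eq:marchaud}
\D f(t)=\dot w_tf(t)+a\int_0^tk_H(t,s)\,\frac{f(t)-f(s)}{t-s}\,ds.
\end{equation}
\end{lemma}

\begin{proof}
For $r\in(1/2,1)$ let $F_r(t)=\int_0^{rt}k_H(t,s)f(s)\,ds$. The point $s=t$ is
now excluded, so Leibniz's rule applies:
\[
F_r'(t)=rk_H(t,rt)f(rt)-a\int_0^{rt}\frac{k_H(t,s)}{t-s}\,f(s)\,ds.
\]
For the constant function $1$, scaling shows that the left-hand side is
$c_r\dot w_t$, where $c_r=\lambda_H\int_0^rk_H(1,u)\,du\to1$ as $r\uparrow1$.
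Subtracting $f(t)$ times this special case, we obtain
\[
F_r'(t)=c_r\dot w_tf(t)-rk_H(t,rt)\bigl(f(t)-f(rt)\bigr)
+a\int_0^{rt}k_H(t,s)\,\frac{f(t)-f(s)}{t-s}\,ds.
\]
By the H\"older condition, both the middle term and the part of the integral in
\eqref{eq:marchaud} over $(rt,t)$ are $O((1-r)^{\delta-a})$, uniformly for $t$
in compact subsets of $(0,\infty)$. So, as $r\uparrow1$, the continuous
functions $F_r'$ converge locally uniformly to the right-hand side of
\eqref{eq:marchaud}. Since also $F_r(t)\to\int_0^tk_H(t,s)f(s)\,ds$, the claim
follows.
\end{proof}

\end{document}
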